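# When Neurons Lie

Claude

*Autonomous unpublished manuscript*

*Abstract*—A neural network can mask the failure of some of its neurons only if it is over-provisioned. We determine how much over-provisioning this takes when the failing neurons are Byzantine, that is, free to send any bounded value on each outgoing synapse.

Without failures, $n=\epsilon^{-d/(2s)}$ neurons are necessary and sufficient, up to logarithmic factors, to approximate every $s$-smooth function of $d$ variables within $\epsilon$. We prove that with $f$ Byzantine neurons this number becomes
$$\tilde\Theta\big(n+(nf)^{2/3}+f/\epsilon\big),$$
whereas replication uses at least $nf$. Our networks have constant depth and also attain the optimal number of synapses, $\tilde\Theta(n^2+f/\epsilon)$. The lower bound rests on a fact that holds for all weights, depths and bounded activation functions: in a network of $N$ neurons, $f$ Byzantine ones can imitate the pruning of all but $O((N/f)^2\log N)$ synapses into every neuron.

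Three applications follow. We find the depth needed to tolerate a large fraction of failures. We show that the term $(nf)^{2/3}$ is the price of letting a neuron tell different things to different successors. Finally, we derive a generalization bound from fault tolerance.

## I. Introduction

Building a reliable machine out of unreliable neurons is a problem that goes back to von Neumann [2]. It becomes practical when networks run on hardware in which each neuron is a separate device. El Mhamdi and Guerraoui [1] accordingly treated a feed-forward network as a distributed system, and bounded the output error caused by crashed and Byzantine neurons. They identified over-provisioning as the source of robustness, and sought its exact relation to the number of failures.

Their bounds evaluate a network whose weights are given. A designer faces the converse question: given a task, an accuracy $\epsilon$ and a number $f$ of failures, how small can the network be?

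The standard design is replication [2], [3], [4], which multiplies the size by a factor of order $f$ or more. Codes do better in particular cases, for instance against one erased input per binary neuron [5]. Other guarantees concern random faults [6], [7]. For Boolean circuits, adversarial faults have a long history [8], [9], and Anshu et al. [10] recently tolerated an almost linear number of them per time step with almost no overhead. Those circuits have bounded fan-in, however. A neural network owes its economy to large fan-in: $n$ neurons hold about $n^2$ bits [11], which would take about $n^2$ ordinary gates. Large fan-in is also what exposes every neuron to all the faulty ones. To our knowledge, it was not known how much of this economy survives failures.

We answer this question up to logarithmic factors. If a smoothness class requires $n$ neurons without failures, it requires
$$n+(nf)^{2/3}+f/\epsilon$$
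neurons with $f$ Byzantine failures. The last term is the cost of delivering the output. Apart from that term, the first $\sqrt n$ failures are free, and $n$ failures call for $n^{4/3}$ neurons instead of the $n^2$ of replication. Apart from that same term, no additional synapses are needed.

The lower bound uses Maurey's sampling method [12], a familiar tool for compressing networks. Compression arguments, such as [13], must ordinarily control how errors grow from layer to layer. We avoid this by letting the Byzantine neurons reproduce each sampling error exactly. The compressed network then performs a faulty execution of the original one, so robustness guarantees its accuracy.

The construction stores a table in a correlation matrix memory [14] and extracts one entry with a decoder whose own neurons may fail. It borrows bundles and their sparse wiring from [2], [15], and error-reducing checks from Spielman [16]. The way we nest the checks resembles that of Kumar and Mon [17]. The passage from tables to smooth functions, through Taylor coefficients and a median over shifted grids, follows ideas of [18], [19].

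Section II gives the model and the main theorem. Section III treats the simplest case, failures in the last layer. Section IV proves the lower bound for multilayer networks, and Section V shows that it is tight. Section VI presents the applications.

## II. Model

### A. Neural Computation

A network has $N$ neurons arranged in $L$ layers. Neuron $i$ outputs
$$y_i=\varphi\Big(w_{i0}+\sum_j w_{ij}y_j\Big),$$
where $\varphi:\mathbb R\to[0,1]$ and $j$ ranges over the preceding layer. The first layer reads the input $x\in[0,1]^d$. An output node forms an affine combination of the last layer. As in [1], the input and output nodes are clients and do not fail. A *synapse* is a connection of nonzero weight. A *sigmoid network* has $\varphi(t)=1/(1+e^{-t})$.

### B. Failures and Robustness

Fix an integer $C\ge1$, the transmission capacity of a synapse.

**Definition 1.** *(Failures) In an execution, each Byzantine neuron places an arbitrary value of $[-C,C]$ on each of its outgoing synapses. All other neurons compute as above.*

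The values may differ from one synapse to another, as in the classical meaning of the term [20]. Definition 2 of [1] gives a faulty neuron a single arbitrary output. Our construction covers that case and crashes as well. Section VI-B gives the tight bound for single-valued failures.

**Definition 2.** *(Robustness) A network is $(f,\epsilon)$-robust for $F$ if, on every input $x$, every execution with at most $f$ Byzantine neurons has output within $\epsilon$ of $F(x)$.*

### C. Over-Provisioning

Fix $d$ and $s\ge1$. Let $\mathcal H$ be the class of functions $F:[0,1]^d\to[0,1]$ whose partial derivatives of order less than $s$ are bounded by 1, and whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant 1. For $s=1$ these are the 1-Lipschitz functions. Put
$$n=\epsilon^{-d/(2s)},\qquad \lambda=\log(f/\epsilon).$$
The symbol $\log$ denotes the binary logarithm. A tilde hides powers of $\lambda$, and constants may depend on $d,s,C$.

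Some limit on precision is unavoidable, since with a contrived activation function a bounded number of neurons approximates every continuous function [21]. A network is *$\beta$-bit* if its weights and biases are multiples of $2^{-\beta}$ of magnitude at most $2^\beta$. We call a network *tame* in either of two cases:

- It is $\lambda^{O(1)}$-bit. Its depth is then arbitrary, and so is its activation function, provided the latter does not depend on $F$.
- It is a sigmoid network of depth $\lambda^{O(1)}$ whose real weights and biases have magnitude at most $2^{\lambda^{O(1)}}$.

**Theorem 1.** *Let $f\ge1$ and let $\epsilon>0$ be sufficiently small.*

*(a) Every $F\in\mathcal H$ has an $(f,\epsilon)$-robust sigmoid network with $O(1)$ layers, weights polynomial in $f/\epsilon$, and*
$$\tilde O\big(n+(nf)^{2/3}+f/\epsilon\big)\ \text{neurons},\qquad \tilde O\big(n^2+f/\epsilon\big)\ \text{synapses}.$$
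*It remains robust with $f$ Byzantine neurons in every layer.*

*(b) Each of these two bounds is necessary for some $F\in\mathcal H$, up to a power of $\lambda$, among all tame networks. This holds even with only $f$ Byzantine neurons in total.*

The middle term dominates when $\sqrt n\le f\le\epsilon^3n^2$, a polynomially long range as soon as $d>4s$.

## III. Failures in the Last Layer

The output node applies no activation function, so it cannot filter what it receives. Its only defense is to give little weight to each neuron. This is the observation behind Theorem 1 of [1].

**Lemma 1.** *If $\epsilon\le1/4$ and a network is $(f,\epsilon)$-robust for $F(x)=x_1$, then at least $f/(2\epsilon)$ neurons are connected to its output node.*

*Proof:* Let $w_1,\dots,w_p$ be the output weights. Let the $\min(f,p)$ neurons with the largest $|w_j|$ send either $\operatorname{sign}w_j$ or $-\operatorname{sign}w_j$. The two outputs differ by at most $2\epsilon$, so these weights have total magnitude at most $\epsilon$. Hence $\sum_j|w_j|\le\epsilon\max(1,p/f)$. The failure-free output varies by at least $1-2\epsilon$, so $\sum_j|w_j|\ge1/2$. ∎

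## IV. Multilayer Networks

### A. Byzantine Neurons Can Imitate Pruning

If a random fraction $\delta$ of the neurons is Byzantine, they control about a fraction $\delta$ of the weight entering each neuron, once its few heaviest synapses are set aside. Estimating a weighted sum from about $1/\delta^2$ sampled terms makes an error of the same order. A neuron cannot tell these two disturbances apart.

**Theorem 2.** *Let $\mathcal N$ be any network with $N$ neurons, let $1\le f\le N$, and let $0<\eta<1$. There are a set $B$ of at most $f$ neurons and a random network $\mathcal N'$, obtained by deleting $B$ and deleting or reweighting synapses, with the following properties.*

1. *Every node of $\mathcal N'$ beyond the first layer, including the output, has fan-in at most $K=O((N/f)^2\log(2N/\eta))$.*
2. *For each input, with probability at least $1-\eta$, the failure-free computation of $\mathcal N'$ coincides with an execution of $\mathcal N$ in which only $B$ is Byzantine.*

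*Proof:* Put $\delta=f/(2N)$. There are at most $N$ nodes beyond the first layer. For such a node $i$, call its $h=\lceil(8/\delta)\ln(4N)\rceil$ synapses of largest magnitude its *head* and the others its *tail*. Let $A_i$ be the total magnitude of the tail.

**Choosing $B$.** Put each neuron in $B$ independently with probability $\delta$. By Markov's inequality, $|B|\le f$ with probability at least $1/2$. We also want, for every $i$,
$$\rho_i:=\sum_{j\in B}|w_{ij}|\ \ge\ \delta A_i/2.\tag{1}$$
This is trivial if $A_i=0$. Otherwise let $a>0$ be the smallest magnitude in the head. The sum $\sum_{j\in B}\min(|w_{ij}|,a)$ has independent terms in $[0,a]$ and mean $\delta(ha+A_i)$. By Chernoff's bound, it falls below half its mean with probability at most $e^{-\delta h/8}\le1/(4N)$. We can therefore fix $B$ with $|B|\le f$ satisfying (1) for all $i$.

**Pruning.** Delete $B$ and keep the remaining head synapses. Let $A_i'\le A_i$ be the magnitude of the remaining tail of $i$. If $A_i'>0$, replace that tail by $t=\lceil8\delta^{-2}\ln(2N/\eta)\rceil$ independent samples. Synapse $j$ is drawn with probability $|w_{ij}|/A_i'$, and each draw receives weight $\operatorname{sign}(w_{ij})A_i'/t$. This gives the first property with $K=h+t$.

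**Imitating.** Fix an input and let $y_j$ be the values computed by $\mathcal N'$. Node $i$ receives
$$w_{i0}+\sum_{j\notin B}w_{ij}y_j+e_i,$$
where $e_i$ is its sampling error. The samples of $i$ are independent of the values in the preceding layer. Conditionally on those values, Hoeffding's inequality gives
$$\Pr[|e_i|>\delta A_i/2]\le2e^{-t\delta^2/8}\le\eta/N.$$
By (1), with probability at least $1-\eta$ we have $|e_i|\le\rho_i$ for all $i$.

In that event, let each $j\in B$ send $\operatorname{sign}(w_{ij})e_i/\rho_i\in[-1,1]$ to node $i$ of $\mathcal N$, or $0$ if $\rho_i=0$. These messages contribute exactly $e_i$. By induction on the layers, every node outside $B$ has the same value in the two networks. ∎

### B. A Bound on Capacity

A family of networks *stores* the points $x^1,\dots,x^M$ if there is a threshold with the following property. For every labeling in $\{0,1\}^M$, some network of the family outputs more than the threshold on the points labeled 1 and less on the others, in every execution with at most $f$ Byzantine neurons.

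**Theorem 3.** *Fix any activation function. If the $\beta$-bit networks with at most $L$ layers and at most $N\ge f$ neurons store $M$ points, then*
$$M=O\big(d(\beta+\log 2N)\cdot\min\{N^2,\ NK,\ K^L\}\big),\qquad K=O\big((N/f)^2\log 2N\big),$$
*with absolute implied constants.*

*Proof:* For each labeling, pad its network to $N$ neurons and apply Theorem 2 with $\eta=1/10$. Some outcome $\mathcal N'$ labels at least $9M/10$ points correctly. Discard its neurons that have no path to the output.

Describe what remains by listing the first-layer weights, the biases, the head synapses, the numbers $A_i'$ and the signed samples. Each item takes $O(\beta+\log2N)$ bits. There are $O(dNK)$ items. There are also only $O(dK^L)$ items, because layer $l$ retains at most $K^{L+1-l}$ neurons. Alternatively, we can describe $\mathcal N$ itself with $O(dN^2)$ items.

A single description is within Hamming distance $M/10$ of at most $2^{0.47M}$ labelings. Hence at least $2^{M/2}$ descriptions are needed. ∎

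*Proof of Theorem 1(b):* Lemma 1 gives the term $f/\epsilon$ in both bounds. We may assume that $f\le N\le(f/\epsilon)^{O(1)}$.

Place disjoint smooth bumps of height $4\epsilon$ and width $\Theta(\epsilon^{1/s})$ at $M=\Omega(n^2)$ grid points. If the constant in the width is large enough, the sum of any subset of these bumps belongs to $\mathcal H$. Networks that are $(f,3\epsilon/2)$-robust for these sums store the $M$ points, with threshold $2\epsilon$.

We may take these networks to be $\lambda^{O(1)}$-bit. Indeed, consider a sigmoid network with weights bounded by $w\ge1$, and fix its Byzantine messages. Rounding to multiples of $2^{-\beta}$ perturbs each sum by at most $(N+d+1)C2^{-\beta}$, and each later layer multiplies a discrepancy by at most $Nw$. Thus $\beta=O(L\log(Nw/\epsilon))$ changes every output by at most $\epsilon/2$.

Theorem 3 now gives $n^2=\tilde O(\min\{N^2,N^3/f^2\})$, that is, $N=\tilde\Omega(n+(nf)^{2/3})$. Finally, a network with $W$ synapses is described by $\tilde O(W)$ bits once its useless neurons are discarded, so $W=\tilde\Omega(n^2)$. ∎

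## V. Tightness

Theorem 2 leaves each neuron about $(N/f)^2$ useful bits. To match it, nearly all neurons must hold different information, although the answer may rely on no small group of them. We will recall a long encoded row of a table, select one page of that row, and decode one bit of that page.

### A. Gates and Bundles

We first use *ideal neurons*. An ideal neuron outputs 1 if its sum is at least $1/4$, outputs 0 if its sum is at most $-1/4$, and otherwise outputs a value of $[0,1]$ chosen by the adversary. Up to $f$ neurons per layer are Byzantine.

Each neuron has an intended bit. It is *wrong* if it is Byzantine or outputs anything else. A message from a wrong neuron is off by at most $2C$.

**Lemma 2.** *Consider at most $S$ senders and at most $S$ receivers, with $S\ge2$, and let $z\ge f$. Each receiver draws a list of senders, all draws being independent. Let $X_i(Z)$ count the draws of receiver $i$ that fall in a set $Z$, and put $t_0=4(z/f)\log S$. With probability at least $1/2$, for every $Z$ with $|Z|\le z$, all but at most $f$ receivers satisfy*
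$$X_i(Z)\le\max\{6\,\mathbb E X_i(Z),\ t_0\}.\tag{2}$$

*Proof:* Chernoff's bound gives $\Pr[X\ge u]\le2^{-u}$ for $u\ge6\,\mathbb EX$. For fixed $Z$, the probability that $f$ given receivers all violate (2) is thus at most $2^{-ft_0}=S^{-4z}$. There are at most $S^{2z}$ sets $Z$ and $S^f$ choices of receivers. ∎

A *gate* is a Boolean function $g=[\sum_j\sigma_ju_j\ge a]$ of distinct inputs, with $\sigma_j=\pm1$ and $a$ an integer. We represent it by a *bundle*, a set of neurons with that intended bit. Each neuron of the bundle draws $t$ uniform samples from the bundle of each input $u_j$, gives each sample weight $\sigma_j/t$, and has bias $1/2-a$.

The *margin* of $g$ is $|\sum_j\sigma_ju_j-a+1/2|\ge1/2$, evaluated on the intended bits. Its *load* is the sum, over its input bundles, of their fractions of wrong neurons. The gate is *overloaded* if its load exceeds its margin divided by $24C$.

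**Lemma 3.** *With $t=\lceil8Ct_0\rceil$, a layer of gates can be wired so that the following holds. Whenever at most $z$ of its senders are wrong, at most $2f$ of its wrong neurons lie outside overloaded gates.*

*Proof:* Fix draws as in Lemma 2 and let $Z$ be the set of wrong senders. Exclude the Byzantine receivers and those violating (2). The sum of any other receiver is off by at most
$$2CX_i(Z)/t\le\max\{12C\cdot\text{load},\ 1/4\}.$$
If its gate is not overloaded, this is at most half the margin. The sum then has the right sign and magnitude at least $1/4$. ∎

Fix $R=O(f)$ with $R\ge192Cf$. A bundle of $R$ neurons is *standard*. A group of standard bundles in one layer is *reliable* if it contains at most $2f$ wrong neurons altogether. Such a group adds at most $1/(96C)$ to any load, so on its own it overloads no gate.

By Lemma 3, a layered circuit with reliable inputs can thus be *replicated* so that all its layers are reliable. This costs $O(f)$ neurons per gate and $O(f\log S)$ synapses per wire. In particular, we can copy reliable bits to any later layer, and we do so without further mention.

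We compute the parity of $p$ bits in two layers. The first has the gates $g_a=[\text{sum}\ge a]$ for $1\le a\le p$. The second has the gate $[\sum_a(-1)^{a+1}g_a\ge1]$.

### B. Reading One Bit of a Damaged Page

Keeping one of $b$ parts of a word can multiply its fraction of errors by $b$. We compensate by first reducing the errors, using checks that are then thrown away. Each part carries its own checks for the next round.

Fix a power of two $b\ge\max\{2,\log f\}$, and put
$$D=4000Cb+1,\qquad\Delta=2Db,\qquad\alpha=\frac1{400D^2\Delta^2},\qquad\theta=\frac1{96C\Delta}.$$

To protect a word $u$ of length $\ell\ge Db$, choose $D$ partitions of its positions, each into $\lfloor\ell/(Db)\rfloor$ nearly equal blocks. Append the parity of every block. The blocks have size at most $\Delta$, and at most $\ell/b$ symbols are appended.

Each partition gives an *estimate* of $u_j$: the parity of the other members of its block and of that block's appended symbol. A set of symbols *taints* an estimate if the estimate uses one of them.

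**Lemma 4.** *The partitions can be chosen so that, for every set $Z$ of $r\le2\alpha\ell$ symbols, at most $r/(4b)$ positions have $D/(96C)$ or more tainted estimates.*

*Proof:* Choose the partitions independently and uniformly. Let $U$ be a set of $v\le4\alpha\ell$ positions. In each partition, reveal the places of its members one at a time, and count a collision whenever a member lands in the block of an earlier one. Each of these $Dv$ steps is a collision with conditional probability at most $2v\Delta/\ell$. The probability that some $U$ of size $v$ has at least $2v$ collisions is at most
$$\binom\ell v\binom{Dv}{2v}\Big(\frac{2v\Delta}\ell\Big)^{2v}\le\Big(\frac{e^3D^2\Delta^2v}{\ell}\Big)^v\le4^{-v}.$$
These probabilities sum to less than 1, so we can fix partitions for which this never happens. For every such $U$, at most $4|U|$ pairs (member of $U$, partition) then have their block shared with another member of $U$.

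Assume $r\ge1$. Let $Q$ be a set of at most $r$ positions, each with at least $D/(96C)$ tainted estimates. Let $U$ consist of $Q$ and the positions of $u$ that lie in $Z$, so that $|U|\le2r$. Consider a tainted estimate of $j\in Q$. Either $j$ shares its block with another member of $U$, which accounts for at most $8r$ estimates, or it does not and the block's appended symbol is in $Z$, which accounts for at most $r$. Therefore
$$|Q|\le864Cr/D\le r/(4b).$$
In particular no such $Q$ has $r$ elements, so the bound applies to the set of all these positions. ∎

Define codes $E_i$ on words of $b^i$ bits, starting with $E_0(a)=a$. For $i\ge1$, split $a$ into $b$ equal parts, encode each by $E_{i-1}$, and concatenate the results into a word $u$. Then $E_i(a)$ is $u$ followed by its checks, or $u$ alone if $|u|<Db$. The length $c_i$ of $E_i$ satisfies $bc_{i-1}\le c_i\le(b+1)c_{i-1}$. Hence $b^q\le c_q\le3b^q$ for $q\le b$.

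Call a bundle *bad* if more than a fraction $\theta$ of its neurons are wrong.

**Lemma 5.** *Let $1\le q\le b$. Suppose that the symbols of $E_q(a)$ are held in bundles of total size $fb^{O(1)}$, of which at most $\alpha c_q$ are bad. Suppose also that an address $\nu$ is held reliably. Then $O(q)$ layers, with $fb^{O(1)}$ neurons and synapses, produce the bit $a_\nu$ reliably.*

*Proof:* We use rounds $i=q,\dots,1$. Round $i$ receives a codeword of $E_i$ with at most $\alpha c_i$ bad symbols. It returns the codeword of $E_{i-1}$ named by the next base-$b$ digit of $\nu$, with at most $\alpha c_{i-1}$ bad symbols.

**One round.** Two layers compute all the estimates, with separate gates for each. A third takes the majority of the $D$ estimates of each position. A fourth takes the AND of each position with the test that the digit names its part. A fifth takes the OR of corresponding positions across the $b$ parts. If $E_i$ has no checks, then $\alpha c_i<1$, so no symbol is bad and we omit the first three layers.

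The gates of the round form disjoint trees, one for each output symbol. Give each gate a bundle of size
$$R_i=\lceil20f/(\theta\alpha c_{i-1})\rceil.$$
A layer has at most $bc_{i-1}D\Delta$ gates, hence $fb^{O(1)}$ neurons. Wire it by Lemma 3, with $z=fb^{O(1)}$ at least the number of senders. Each neuron then has $b^{O(1)}$ synapses.

**Counting errors.** Apart from the address, a gate has at most $\Delta$ inputs. If none is bad, its load is at most $\Delta\theta+1/(96C)=1/(48C)$, so it is not overloaded. A majority gate has margin $D/2$. It is not overloaded if fewer than $D/(96C)$ of its inputs are bad, since its load is then at most $D/(96C)+D\theta\le D/(48C)$.

Call a gate *hit* if it is bad without being overloaded. By Lemma 3, each layer has at most $2f/(\theta R_i)\le\alpha c_{i-1}/10$ hit gates. An output symbol can be bad only if its tree contains a hit gate, or if one of its $b$ positions has at least $D/(96C)$ estimates tainted by the bad input symbols. By Lemma 4, the number of bad output symbols is at most
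$$\frac{5\alpha c_{i-1}}{10}+\frac{\alpha c_i}{4b}\le\alpha c_{i-1}.$$

**Last step.** Since $\alpha c_0<1$, the final symbol $a_\nu$ is not bad. One more application of Lemma 3 copies it reliably into a standard bundle. ∎

### C. Storing a Table

A correlation memory that superposes $P$ rows of length $m$ has weights of order $\sqrt P/m$. It should therefore withstand $f$ Byzantine senders when $f\sqrt P\ll m$. A table of $n^2$ bits needs $Pm=n^2$, and these two conditions meet at $m=(nf)^{2/3}$.

**Theorem 4.** *Let $T:\{0,1\}^k\to\{0,1\}$, write $n=2^{k/2}$, and let $b\ge\max\{2,k,\log f\}$ be a power of two. There is a network of ideal neurons that, given a reliable address, produces the corresponding entry of $T$ reliably. It has $O(\lceil k/\log b\rceil)$ layers and*
$$O\big(k^{4/3}(n+(nf)^{2/3})\big)+fb^{O(1)}\ \text{neurons},\qquad O(k^3n^2)+fb^{O(1)}\ \text{synapses}.$$

*Proof:* Let $q$ be the least integer such that $b^q\ge\min\{2^k,8f/\alpha\}$. Then $q\le\lceil k/\log b\rceil\le b$ and $b^q\le fb^{O(1)}$.

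If $b^q\ge2^k$, pad the table to $b^q$ bits and encode it by $E_q$. Represent each symbol by $\lceil f/(\theta\alpha c_q)\rceil$ constant neurons. At most $\alpha c_q$ of these bundles are bad, and Lemma 5 finishes the proof.

Now assume $8f/\alpha\le b^q<2^k$. Let $m$ be the least power of two with
$$m\ge\max\big\{b^q,\ n,\ (768Cnf)^{2/3}k^{1/3}\big\}.\tag{3}$$
Since $f<\alpha2^k$ and $b\ge k$, we have $m\le2^k$. Split the table into $P=2^k/m\le m$ rows of $m$ bits, and split each row into pages of $b^q$ bits. An address consists of a row $\mu$, a page $\xi$ and a position $\nu$. Encode every page by $E_q$, so that an encoded row has at most $3m$ symbols.

In the next three steps, each gate is a single neuron. We use Lemmas 2 and 3 with $z=8f$, so that $t_0=O(k)$.

**The key.** Pad $\mu$ with zeros to $\log m$ bits. For each $j\in\{0,1\}^{\log m}$, compute the parity $p_j=\langle\mu,j\rangle\bmod2$ in two layers. The first layer reads only the address, so it has at most $2f$ wrong neurons. Each of them feeds a single gate, so at most $4f$ of the $p_j$ are wrong. Write $h_\mu(j)=1-2p_j$ for the intended signs. The $P$ vectors $h_\mu$ are orthogonal.

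**Recalling the row.** Write each encoded row as the XOR of two shares, the first chosen uniformly and independently for each $\mu$. Let $Y_{i\mu}$ be $+1$ or $-1$ according as symbol $i$ of the pair of shares is 1 or 0. There are at most $6m$ indices $i$, and for each of them the signs $Y_{i\mu}$ are independent and uniform. Put
$$V_{ij}=\sum_\mu Y_{i\mu}h_\mu(j),\qquad A=4\sqrt{Pk}.$$
Hoeffding's inequality gives $\Pr[|V_{ij}|>A]\le2e^{-8k}$. There are at most $6\cdot4^k$ entries, so we can fix shares with all $|V_{ij}|\le A$. By orthogonality,
$$\frac1m\sum_jV_{ij}h_\mu(j)=Y_{i\mu}.\tag{4}$$

Memory neuron $i$ draws $t=\lceil cA^2k\rceil$ uniform indices $j_1,\dots,j_t$, where $c$ is a large constant, and forms the sum
$$\frac1t\sum_{a=1}^tV_{ij_a}(1-2p_{j_a}).$$
By (4) and Hoeffding's inequality, with probability more than $1/2$ the failure-free sums are within $1/4$ of $Y_{i\mu}$ for all $i$ and $\mu$. Fix draws for which both this and Lemma 2 hold.

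Let $Z$ be the set of wrong key neurons. By (3), $m\ge192CfA$. Thus all but $f$ memory neurons satisfy
$$X_i(Z)\le\max\{24tf/m,\ t_0\}\le t/(8CA).$$
Each draw in $Z$ changes the sum by at most $4CA/t$, so the total change is at most $1/2$. The sum keeps the right sign and has magnitude at least $1/4$. Counting the Byzantine ones, at most $2f$ memory neurons are wrong.

**Selecting the page.** For each symbol of each page, with shares $u'$ and $u''$, use two AND gates. One tests $u'\wedge\neg u''$, the other tests $\neg u'\wedge u''$, and both also test that $\xi$ names this page. Each memory neuron feeds two gates, so at most $6f$ of these gates are wrong.

Then take the OR of all the gates for the same position within a page. This produces the codeword of page $\xi$ with at most $8f\le\alpha c_q$ wrong symbols. Lemma 5 extracts bit $\nu$.

**Size.** The key and the selection use $O(mk)$ neurons and $O(mk^3)$ synapses. The memory uses $O(m)$ neurons and $O(mt)=O(mPk^2)=O(n^2k^2)$ synapses. The decoder and the copies of the address cost $fb^{O(1)}$. ∎

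### D. Real Inputs and Sigmoid Neurons

An input close to a grid boundary cannot be digitized consistently. We therefore use several shifted grids and take a median.

*Proof of Theorem 1(a):* Take $R=200C(d+1)f$ and $G=2d+1$. Let $J=\Theta(1/\epsilon)$ be a sufficiently large power of two. We build one branch for each shift $\tau\in\{0,\dots,2d\}$.

**Digitizing.** For each coordinate $x_i$ and each $1\le a<J$, a standard bundle computes
$$o_a=[x_i\ge(a+\tau/G)/J].$$
Its neurons receive $JG$ times the difference between the two sides. Call $\tau$ *good* for $x$ if every coordinate is at distance at least $1/(2JG)$ from all the thresholds of $\tau$. The thresholds of all the shifts are distinct multiples of $1/(JG)$. Each coordinate thus spoils at most one shift, and at least $d+1$ shifts are good.

In a good branch the first layer is reliable, and $\zeta_i=\sum_ao_a$ satisfies $|x_i-\zeta_i/J|\le2/J$. Each binary digit of $\zeta_i$ is computed by one gate, because
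$$\operatorname{digit}(\zeta_i)=\sum_a\big(\operatorname{digit}(a)-\operatorname{digit}(a-1)\big)o_a.$$

**Evaluating.** The leading digits of $\zeta$ name a cube of side $\Theta(\epsilon^{1/s})$, among $2^k=\Theta(n^2)$ cubes. Store the Taylor coefficients of $F$ of order less than $s$ at a corner of each cube, to $O(\log(1/\epsilon))$ bits. This takes $O(\log(1/\epsilon))$ tables.

Write the overhead in Theorem 4 as $fb^{c_0}$, and apply that theorem with the least admissible $b\ge\epsilon^{-1/c_0}$. The tables then have constant depth, and $fb^{c_0}=\tilde O(f/\epsilon)$. One copying layer, wired by Lemma 3 with $z=O(f\lambda)$, turns their outputs and the digits of $\zeta$ into a single reliable group.

Addition, multiplication and comparison of two integers have constant-depth circuits of AND, OR, NOT and majority gates, of size polynomial in the number of digits [22]. A replicated circuit can therefore evaluate the Taylor polynomial at $\zeta/J$ and round it to an integer $v_\tau\in\{0,\dots,J-1\}$. With suitable constants in the grid sizes, every good shift has
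$$|v_\tau/J-F(x)|\le\epsilon/2.$$
The branch ends by computing $[v_\tau\ge a]$ for all $1\le a<J$. Outside the tables it has $\tilde O(J)$ wires, which cost $\tilde O(f/\epsilon)$ neurons and synapses.

**Taking the median.** The last layer has a standard bundle for each $a$, wired as the majority of the $G$ bits $[v_\tau\ge a]$. Let $Z$ consist of the Byzantine senders and the wrong senders in good branches, so that $|Z|\le(4d+3)f$. By Lemma 2 and the choice of $R$, we can use $t=O(\lambda)$ samples per input and ensure $X_i(Z)\le t/(8C)$ for all but $f$ receivers.

Let $v^-$ and $v^+$ be the least and greatest $v_\tau$ over good shifts. Senders outside $Z$ send values in $[0,1]$, and send their intended bits if their branch is good. So, with at most $2f$ exceptions, the last-layer neurons output 1 when $a\le v^-$ and 0 when $a>v^+$. Give each of them output weight $1/(JR)$. The output lies between $(v^--1)/J$ and $(v^++1)/J$, hence within $3\epsilon/4$ of $F(x)$.

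**Sigmoids.** Let $w\ge1$ bound the total weight magnitude entering any node. It is polynomial in $f/\epsilon$. Put $\eta=\epsilon/(8w)$, multiply the weights and bias of each neuron by $8\ln(1/\eta)$, and use the sigmoid activation.

Given an execution of this network, run the ideal network with the same Byzantine messages. Whenever an ideal neuron has a free choice, let it output the value of its sigmoid counterpart. We claim that corresponding outputs differ by at most $\eta$. If this holds in one layer, the unscaled sums in the next differ by at most $w\eta\le1/8$. An ideal sum of magnitude at least $1/4$ then drives the sigmoid within $\eta$ of the same bit, which proves the claim. The two output nodes therefore differ by at most $\epsilon/8$. ∎

## VI. Applications

### A. The Role of Depth

The error bound of [1] can grow exponentially with the number of layers, which suggests keeping robust networks shallow. Yet depth is indispensable when a large fraction of the neurons fails. Consider Boolean functions on $\{0,1\}^k$, with $\epsilon=1/4$ and $\lambda=k+\log f$.

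**Corollary 1.** *In the worst case, a tame robust network for a Boolean function of $k$ bits needs*
$$\tilde\Theta\big(2^{k/2}+(2^kf^2)^{1/3}+f\big)$$
*neurons. For $f=2^k$ and at most $L$ layers, where $L$ exceeds a fixed constant, the best ratio $N/f$ attainable for all functions is $2^{\Theta(k/L)}$, up to powers of $k$. In particular, $\Theta(k/\log k)$ layers are necessary and sufficient for $N/f=k^{O(1)}$.*

*Proof:* **Upper bounds.** Copy the inputs into standard bundles, apply Theorem 4, and average the resulting bundle. Pass to sigmoids as above. Take $b=\Theta(\lambda)$ for the first claim. For the second, take $b=\Theta(\max\{\lambda,2^{ck/L}\})$ with $c$ a large constant.

**Tightness.** A nonconstant function needs $N>f$. After rounding the weights as in Section IV, Theorem 3 applies with $M=2^k$ and $d=k$. Its first two terms give the first claim. Its third gives $N/f\ge2^{k/(2L)}/k^{O(1)}$. ∎

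### B. The Price of Inconsistent Messages

Some hardware guarantees that all successors of a neuron receive the same value, as in Definition 2 of [1]. This guarantee removes the middle term of Theorem 1 and leaves the other two.

**Corollary 2.** *If each Byzantine neuron must send the same value on all its synapses, then $\tilde\Theta(n+f/\epsilon)$ neurons are necessary and sufficient for $\mathcal H$, among tame networks.*

*Proof:* The lower bounds $n$ and $f/\epsilon$ did not use inconsistent messages.

For the upper bound, drop the third term of (3) and let each memory neuron compute the whole sum (4). Write $V=YH$, where $H$ has rows $h_\mu$ and operator norm $\sqrt m$. A matrix of independent uniform signs with $O(m)$ rows and columns has norm $O(\sqrt m)$ with probability at least $3/4$ [23]. Applying this to both shares, we can ensure that $\|V/m\|=O(1)$.

All memory neurons now see the same error vector $e$ in the key, and $\|e\|_2^2=O(f)$. Hence $\|Ve/m\|_2^2=O(f)$, and only $O(f)$ sums move by more than $3/4$. The rest of the proof is unchanged, with a larger multiple of $f$ in place of $8f$. ∎

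### C. Robustness and Learning

A connection between fault tolerance and generalization was suggested in [7]. Theorem 2 provides one. Classify an input according to whether the output exceeds $1/2$, and call the input *fragile* if $f$ Byzantine neurons can change its class. Fragility does not depend on labels.

**Corollary 3.** *Fix $\varphi,\beta,L$ and $N\ge f$, and draw $p$ independent labeled examples. With probability at least $1-\eta$, every $\beta$-bit network with $N$ neurons and $L$ layers that classifies all the examples correctly despite any $f$ Byzantine neurons has test error at most*
$$\Pr[x\text{ is fragile}]+O\Big(\frac{d(\beta+\log2N)\min\{NK,K^L\}+\log(1/\eta)}{p}\Big),$$
*where $K=O((N/f)^2\log(2Np))$.*

*Proof:* Apply Theorem 2 with failure probability $1/(4p)$. With probability at least $3/4$, $\mathcal N'$ fits all the examples. With probability at least $1/2$, the non-fragile inputs on which it disagrees with $\mathcal N$ have mass at most $1/(2p)$. Fix an outcome with both properties.

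As in Theorem 3, this outcome belongs to a fixed set of $2^I$ classifiers, where $I=O(d(\beta+\log2N)\min\{NK,K^L\})$. By a union bound, with probability at least $1-\eta$ every member of this set that fits the examples has error at most $(I+\log(1/\eta))/p$. ∎

At constant depth and with a constant fraction of failures, the second term depends on the width only through logarithms.

## VII. Concluding Remarks

We determined, up to logarithmic factors, the numbers of neurons and synapses needed to approximate smooth functions despite Byzantine neurons. Such failures limit the useful fan-in of every neuron to about $(N/f)^2$. An optimal network responds by spreading essentially the same number of synapses over more neurons.

Our bounds concern the hardest functions of a class, and our wiring is obtained by random choice. We do not know whether every given network of $n$ neurons can be simulated at a comparable cost. The exact powers of the logarithms remain open, as does the constant in the exponent of Corollary 1. It would also be useful to know whether gradient-based training can find networks close to these bounds.

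## References

[1] E. M. El Mhamdi and R. Guerraoui, "When neurons fail," arXiv:1706.08884, 2017.

[2] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies*, 1956.

[3] D. S. Phatak and I. Koren, "Complete and partial fault tolerance of feedforward neural nets," *IEEE Trans. Neural Networks*, 1995.

[4] N. Lynch, "Abstraction in neural networks," arXiv:2408.02125, 2024.

[5] N. Raviv, S. Jain, P. Upadhyaya, J. Bruck, and A. Jiang, "CodNN – Robust neural networks from coded classification," arXiv:2004.10700, 2020.

[6] A. Zlokapa, A. K. Tan, J. M. Martyn, I. R. Fiete, M. Tegmark, and I. L. Chuang, "Fault-tolerant neural networks from biological error correction codes," arXiv:2202.12887, 2022.

[7] E. M. El Mhamdi, R. Guerraoui, A. Kucharavy, and S. Volodin, "The probabilistic fault tolerance of neural networks in the continuous limit," arXiv:1902.01686, 2019.

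[8] G. I. Kirienko, "Synthesis of self-correcting circuits of functional elements for a growing number of errors" (in Russian), *Diskretnyi Analiz*, 1970.

[9] A. Gál and M. Szegedy, "Fault tolerant circuits and probabilistically checkable proofs," *Structure in Complexity Theory*, 1995.

[10] A. Anshu, N. P. Breuckmann, L. Golowich, Q. T. Nguyen, and U. Vazirani, "Classical adversarial fault-tolerance and PCPs," arXiv:2608.16860, 2026.

[11] O. B. Lupanov, "On the synthesis of circuits of threshold elements" (in Russian), *Problemy Kibernetiki*, 1973.

[12] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[13] S. Arora, R. Ge, B. Neyshabur, and Y. Zhang, "Stronger generalization bounds for deep nets via a compression approach," *ICML*, 2018.

[14] T. Kohonen, "Correlation matrix memories," *IEEE Trans. Computers*, 1972.

[15] N. Pippenger, "On networks of noisy gates," *FOCS*, 1985.

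[16] D. A. Spielman, "Linear-time encodable and decodable error-correcting codes," *IEEE Trans. Information Theory*, 1996.

[17] V. M. Kumar and G. Mon, "Relaxed local correctability from local testing," *STOC*, 2024.

[18] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, 2017.

[19] J. Lu, Z. Shen, H. Yang, and S. Zhang, "Deep network approximation for smooth functions," *SIAM J. Math. Anal.*, 2021.

[20] L. Lamport, R. Shostak, and M. Pease, "The Byzantine generals problem," *ACM TOPLAS*, 1982.

[21] V. Maiorov and A. Pinkus, "Lower bounds for approximation by MLP neural networks," *Neurocomputing*, 1999.

[22] A. K. Chandra, L. Stockmeyer, and U. Vishkin, "Constant depth reducibility," *SIAM J. Computing*, 1984.

[23] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018, Section 4.4.
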